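# First-Order Rewritability and UCQ-Containment in Disjunctive Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

We study FO-rewritability and containment for disjunctive Datalog programs without negation, equality or constants, but with no restriction on guardedness or arity. Every FO-rewritable program with at most $k$ variables per rule is shown to be equivalent to a union of conjunctive queries (UCQ) of treewidth less than $k$. Containment of an arbitrary program in a UCQ, or in a frontier-guarded program, is 2NExpTime-complete. Consequently, FO-rewritability is decidable for programs that are given together with an equivalent MSO formula, although it is undecidable for programs alone and for homomorphism-preserved MSO formulas alone. The same method decides FO-definability of constraint satisfaction problems over reducts of finitely bounded homogeneous structures.

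## 1 Introduction

An ontology-mediated query (OMQ) that can be rewritten into first-order logic (FO) can be run on an ordinary SQL system. This raises two questions: whether a rewriting exists, and whether a proposed rewriting returns all answers. The second is a containment problem.

Bienvenu, Hansen, Lutz and Wolter [2016] settle both questions for conjunctive queries (CQs) and description logics up to Horn-$\mathcal{SHIF}$. They use the fact that every answer to a Horn OMQ is already an answer on an almost tree-shaped unraveling of the data. Rewritings can therefore be built from tree-like CQs, and both problems can be solved with tree automata. The same fact underlies the decidability of containment of Datalog in UCQs [Chaudhuri and Vardi, 1997].

With disjunction, unraveling loses answers, as non-3-colorability shows. FO-rewritability has therefore been decided one language at a time: for finite constraint satisfaction problems (CSPs) [Larose et al., 2007], for monadic disjunctive Datalog [Feier et al., 2019], and recently for frontier-guarded disjunctive Datalog [Barsukov et al., 2025]. In all these languages, derived facts concern only elements that occur together in a fact of the data. Transitivity rules, DL-safe rules [Motik et al., 2005] and rules that guess an order violate this restriction.

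The aim of this paper is to remove the restriction. We prove three results about unrestricted disjunctive Datalog.

1. FO-rewritings can still be chosen tree-like, with treewidth below the number of variables per rule.
2. Containment in a UCQ or in a frontier-guarded program is decidable, and no harder than it is for monadic programs.
3. FO-rewritability is decidable whenever the program comes with an equivalent formula of monadic second-order logic (MSO).

The third result covers the decidability, though not the complexity bounds, for the three languages above, for monadic Datalog [Cosmadakis et al., 1988] and for Horn-$\mathcal{SHI}$. It also covers programs that combine disjunction with nested transitive closure. Our method further yields a 2NExpTime test for FO-definability of CSPs over reducts of finitely bounded homogeneous structures, the class of the Bodirsky–Pinsker conjecture. Functional roles are not covered; together with disjunction, they make both problems undecidable [Bienvenu et al., 2014].

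Longer proofs are given in the appendix.

**Related work.** The closest work is [Barsukov et al., 2025], which builds on [Feder and Vardi, 1998; Bodirsky et al., 2013]. It equips both programs with homogeneous Ramsey structures and searches for a finite recoloring between them. Our containment test is a one-sided form of this method that assumes nothing about the contained program. Treewidth bounds for rewritings were known for Datalog [Dalmau et al., 2002] and for monadic disjunctive Datalog [Feier et al., 2019]. Our combinatorial tool is the iterated partite construction of Nešetřil and Rödl, in the form developed by Hubička and Nešetřil [2019]; see [Hubička and Konečný, 2025]. We prove the version that we need. Dorochko and Wrona [2026] show a dichotomy between FO-definability and L-hardness for a subclass of the CSPs considered here.

## 2 Preliminaries and Basic Observations

A *schema* $\sigma$ is a finite set of relation symbols, possibly nullary. An *instance* is a finite set of facts, so an ABox is an instance with unary and binary relations. We write $\mathrm{dom}(I)$ for the set of elements of $I$, $I|X$ for the facts of $I$ that use only elements of $X$, and $I\to J$ if there is a homomorphism from $I$ to $J$.

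A *rule* has the form
$$H_1\vee\dots\vee H_m\leftarrow B_1\wedge\dots\wedge B_n\qquad(m,n\ge1),$$
where all atoms are relational and constant-free, and every head variable occurs in the body. A *program* $\Pi$ over $\sigma$ is a finite set of rules with no symbol from $\sigma$ in a head. Symbols outside $\sigma$ are *IDB relations*. One of them, $\mathsf{goal}$, occurs in no body, and in a head only as its sole atom. The *diameter* of $\Pi$ is the maximum number of variables in a rule.

We write $I\models\Pi(\mathbf a)$ if $\mathsf{goal}(\mathbf a)$ belongs to every set $M$ of IDB facts such that $I\cup M$ satisfies the rules. Answers are preserved under homomorphisms. The program is *Boolean* if $\mathsf{goal}$ is nullary. In that case, such a set $M$ without $\mathsf{goal}$ is a *countermodel* for $I$.

A program is *frontier-guarded* if for each head atom other than a goal atom, some body atom contains all its variables. A *UCQ* is a program whose only IDB relation is $\mathsf{goal}$, and its rules are *CQs*. The treewidth of a CQ is that of its body after deleting the answer variables. We identify Boolean CQs with instances. A *contraction* of a CQ results from identifying variables.

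OMQs that consist of an $\mathcal{SHI}$ TBox and a UCQ without roles that have transitive subroles translate effectively into frontier-guarded programs. So does inconsistency with such a TBox [Bienvenu et al., 2014; Bourhis and Lutz, 2016].

Following [Bienvenu et al., 2016], we compare queries on consistent data only. The input to each problem includes a Boolean frontier-guarded program $\Gamma$, and $I$ is *consistent* if $I\not\models\Gamma$. Taking $\Gamma$ empty makes all instances consistent. If $J\to I$ and $I$ is consistent, then so is $J$.

We write $\Pi_1\subseteq\Pi_2$ if every answer to $\Pi_1$ on a consistent instance is an answer to $\Pi_2$. An *FO-rewriting* of $\Pi$ is an FO formula, possibly with equality, that has the same answers as $\Pi$ on all consistent instances. *UCQ-rewritings* are defined likewise. MSO formulas may quantify over sets of elements and over sets of facts.

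**Example 1.** Let $\Pi_\triangle$ consist of the rules
$$R(x,y)\vee B(x,y)\leftarrow E(x,y),$$
$$\mathsf{goal}\leftarrow P(x,y)\wedge P(y,z)\wedge P(x,z)\qquad\text{for }P\in\{R,B\}.$$
Its diameter is 3. Let $T_n$ be the transitive tournament on $n$ elements. Then $T_6\models\Pi_\triangle$.

The edges of a loop-free graph of treewidth at most two can be colored without a monochromatic triangle. On instances of treewidth at most two, $\Pi_\triangle$ is therefore equivalent to $\exists x\,E(x,x)$, and is contained in the CQ $T_4$. Neither holds in general. The containment fails by Folkman's [1970] theorem that some $K_4$-free graph has a monochromatic triangle under every 2-coloring of its edges.

We make two basic observations. The first is a relativized form of Rossman's [2008] preservation theorem.

**Lemma 2.** *Every FO-rewritable Boolean program has a UCQ-rewriting.*

The second allows us to concentrate on Boolean programs.

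**Lemma 3.** *From a program $\Pi$ one can construct in exponential time Boolean programs $\Pi_{\mathbf c}$, one for each equality pattern $\mathbf c$ of answer tuples. The construction preserves frontier-guardedness and does not increase diameter, arities or rule length. With $\Gamma$ translated accordingly:*

1. *$\Pi\subseteq\Pi'$ iff $\Pi_{\mathbf c}\subseteq\Pi'_{\mathbf c}$ for all $\mathbf c$;*
2. *$\Pi$ is FO-rewritable iff all $\Pi_{\mathbf c}$ are;*
3. *UCQ-rewritings of the $\Pi_{\mathbf c}$ of treewidth less than $k$ yield such a rewriting of $\Pi$;*
4. *an MSO formula equivalent to $\Pi$ yields one for each $\Pi_{\mathbf c}$.*

## 3 Main Results

Our first result says that the tree-like shape of rewritings does not depend on the Horn restriction.

**Theorem 4.** *Every FO-rewritable program of diameter at most $k\ge 1$ has a UCQ-rewriting of treewidth less than $k$.*

The bound is attained by the CQ that asks for a $k$-clique. In particular, neither disjunction nor recursion helps to express this query with fewer than $k$ variables per rule.

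**Theorem 5.** *Deciding $\Pi_1\subseteq\Pi_2$, for an arbitrary program $\Pi_1$ and a frontier-guarded program $\Pi_2$, is 2NExpTime-complete. The same holds if $\Pi_2$ is a UCQ.*

One can thus verify that a UCQ, or a Horn-$\mathcal{SHI}$ OMQ as in [Bienvenu et al., 2016], returns all answers of an arbitrary program. Together, the two theorems lead to a general decision procedure.

**Theorem 6.** *Given a program $\Pi$ and an MSO formula that is promised to be equivalent to $\Pi$, one can decide whether $\Pi$ is FO-rewritable and, if so, construct a UCQ-rewriting.*

The MSO formula can often be read off the program. Call $\Pi$ *monadic up to transitive closure* if its non-goal IDB relations of arity at least two can be listed as $D_1,\dots,D_r$ such that every rule with $D_i$ in its head

- is the transitivity rule for $D_i$, or
- has a single head atom and no $D_j$ with $j\ge i$ in its body.

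Recursion and disjunction through unary relations are unrestricted.

**Corollary 7.** *FO-rewritability is decidable for programs that are monadic up to transitive closure.*

The method also applies without an MSO definition. A countable structure $\mathfrak B$ in a finite relational signature is *homogeneous* if every isomorphism between finite substructures extends to an automorphism. It is *finitely bounded* if its finite substructures are, up to isomorphism, the finite models of a universal sentence $\psi$. A *reduct* $\mathfrak A$ of $\mathfrak B$ has the same domain and finitely many relations, each defined by a quantifier-free formula.

**Theorem 8.** *Given $\psi$ and the definitions of the relations of $\mathfrak A$, with the promise that $\psi$ describes a homogeneous structure $\mathfrak B$, it is decidable in 2NExpTime whether $\{I\mid I\to\mathfrak A\}$ is FO-definable.*

No Ramsey expansion of $\mathfrak B$ is assumed. Finally, both inputs in Theorem 6 are needed.

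**Theorem 9.** *FO-rewritability is undecidable for programs. It is also undecidable for MSO sentences that are promised to be preserved under homomorphisms.*

The first statement is known already for Datalog [Gaifman et al., 1993; Ajtai and Gurevich, 1994]. By Lemma 3, we assume from now on that all programs are Boolean.

## 4 Semantic Characterization

Example 1 shows that answers need not have tree-like witnesses. We show that they have witnesses which small CQs cannot distinguish from tree-like ones. We state this for abstract types, since it will be applied in three different ways. A linearly ordered set of size $m$ is tacitly identified with $[m]=\{1,\dots,m\}$.

A *$k$-type system* $\mathcal P$ has a finite set of *$m$-types* for each $m\le k$, and exactly one 0-type. Each $m$-type $t$ comes with a $\sigma$-instance $F(t)$ over $[m]$ and, for each $Y\subseteq[m]$, a $|Y|$-type $t|Y$. For $Z\subseteq Y\subseteq [m]$, we require
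$$t|[m]=t,\qquad (t|Y)|Z=t|Z,\qquad F(t|Y)=F(t)|Y.$$
A *uniform countermodel* of $\Pi$ on $\mathcal P$ assigns to each $m$-type $t$ a countermodel $M(t)$ for $F(t)$, consisting of facts over $[m]$, such that $M(t|Y)=M(t)|Y$.

A *$\mathcal P$-complex* $K$ consists of a finite set of vertices and a family of *faces*. Faces are vertex sets of size at most $k$. The family contains $\emptyset$ and all singletons, and is closed under subsets. Each face $S$ carries a linear order and an $|S|$-type $t_S$. A subface $S'$ carries the induced order and the type $t_S|S'$.

The instance $I_K$ is the union of all $F(t_S)$, each placed on its face $S$. Since two faces agree on their intersection, $I_K|S=F(t_S)$. We call $K$ *tree-like* if it has a tree decomposition in which every bag is a face and every face lies in a bag. Then $I_K$ has treewidth less than $k$.

**Lemma 10.** *Let $\Pi$ have diameter at most $k$ and a uniform countermodel on $\mathcal P$. Let $K$ be a $\mathcal P$-complex in which every set of at most $k$ vertices is a face. If $I$ is an instance over these vertices with $I|S\subseteq F(t_S)$ for all faces $S$, then $I\not\models\Pi$.*

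*Proof.* Let $M$ be the union of all $M(t_S)$. Then $M|S=M(t_S)$ for every face $S$. Each application of a rule takes place within one face, so $M$ is a countermodel for $I$. ∎

The following partial converse takes the place of unraveling.

**Proposition 11.** *Suppose that $\Pi$ has no uniform countermodel on $\mathcal P$, and let $n\ge0$. Then there is a $\mathcal P$-complex $K$ such that*

1. *$I_K\models\Pi$, and*
2. *every CQ with at most $n$ variables that holds in $I_K$ also holds in $I_U$ for some tree-like $\mathcal P$-complex $U$.*

The proof uses Ramsey theory to build a complex on which every countermodel would contain a uniform one. It then removes small configurations that are not tree-like, one size at a time.

In our first application, the types are the small subsets of an instance. For a UCQ $\varphi$, let $\varphi_k$ be the union of all contractions of its CQs that have treewidth less than $k$.

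**Theorem 12.** *If $\Pi$ has diameter at most $k$ and $\Pi\subseteq\varphi$, then $\Pi\subseteq\varphi_k$.*

*Proof.* Let $I\models\Pi$ be consistent, and order $\mathrm{dom}(I)$ linearly. Let the $m$-types of $\mathcal P$ be the $m$-element subsets $S$ of $\mathrm{dom}(I)$, with $F(S)=I|S$ and the obvious restrictions. By Lemma 10, $\Pi$ has no uniform countermodel on $\mathcal P$.

For every $\mathcal P$-complex $K$, sending a vertex to the element that forms its 1-type is a homomorphism $I_K\to I$. Take $K$ from Proposition 11, where $n$ bounds the number of variables in the CQs of $\varphi$. Then $I_K$ is consistent and satisfies $\Pi$, so it satisfies some CQ $q$ of $\varphi$. Hence $q\to I_U\to I$ for a tree-like $U$. The image of $q$ in $I_U$ is a contraction of $q$ of treewidth less than $k$, and it holds in $I$. ∎

Since $\varphi_k\subseteq\varphi$, Theorem 4 follows from Theorem 12 and Lemmas 2 and 3.

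Call an instance a *minimal witness* for $\Pi$ if it is consistent, has treewidth less than $k$ and satisfies $\Pi$, while no proper subset satisfies $\Pi$.

**Theorem 13.** *A Boolean program $\Pi$ of diameter at most $k$ is FO-rewritable iff*

1. *it has finitely many minimal witnesses up to isomorphism, and*
2. *it is contained in the UCQ formed by them.*

*In this case, that UCQ is a rewriting.*

*Proof.* The UCQ in Condition 2 is contained in $\Pi$ by preservation under homomorphisms. Thus the conditions are sufficient.

Conversely, let $\varphi$ be a rewriting as in Theorem 4. Every minimal witness is a homomorphic image of a CQ in $\varphi$, which gives Condition 1. If $I\models\Pi$ is consistent, then $q\to I$ for some $q$ in $\varphi$. As an instance, $q$ is consistent, satisfies $\Pi$ and has treewidth less than $k$. It therefore contains a minimal witness, which maps to $I$. ∎

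Condition 1 corresponds to the characterization by pseudo tree ABoxes in [Bienvenu et al., 2016]. Condition 2 is needed only because of disjunction. The program $\Pi_\triangle$ satisfies Condition 1 but not Condition 2.

## 5 Constructing Type Systems

We now prove the upper bound in Theorem 5, and then Theorem 6. First we simplify the right-hand side of a containment.

**Lemma 14.** *Containment of a Boolean program in a Boolean frontier-guarded program reduces in exponential time to containment of a Boolean program in a UCQ, with $\Gamma$ empty. The diameter and arities of the output, and the length of each of its CQs, are polynomial in the maximum rule length and arity of the input.*

Let $\varphi$ be a UCQ. We use types that record partial matches of $\varphi$, as in [Cherlin et al., 1999; Hubička and Nešetřil, 2019]. A *piece* over $[m]$ is a triple $(q,p,f)$, where $q$ is a CQ of $\varphi$, $p$ is a set of atoms of $q$, and $f$ is a partial map from the variables of $p$ to $[m]$. It asserts that $f$ extends to a match of $p$.

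A *$\varphi$-type* $t$ over $[m]$ consists of an instance $F(t)$ over $[m]$ and a set of pieces over $[m]$ such that:

- **(T1)** If $f$ is total and $f(p)\subseteq F(t)$, then $(q,p,f)\in t$.
- **(T2)** If $(q,p,f)\in t$ and $f'\subseteq f$, then $(q,p,f')\in t$.
- **(T3)** If $(q,p_1,f_1),(q,p_2,f_2)\in t$, and $f_1,f_2$ are defined and agree on all variables shared by $p_1$ and $p_2$, then $(q,p_1\cup p_2,f_1\cup f_2)\in t$.
- **(T4)** No piece $(q,q,\emptyset)$ is in $t$.

The restriction $t|Y$ keeps the facts and pieces that use only elements of $Y$. For each $\varphi$-type $t_0$ over $\emptyset$, the $\varphi$-types $t$ over $[m]$, $m\le k$, with $t|\emptyset=t_0$ form a $k$-type system $\mathcal P(t_0)$.

**Proposition 15.** *Let $\Pi$ have diameter at most $k$, and let $\Gamma$ be empty. Then $\Pi\subseteq\varphi$ iff $\Pi$ has a uniform countermodel on every $\mathcal P(t_0)$.*

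Let $N$ be the total size of $\sigma$, $\Pi$ and $\varphi$. Let $\ell$ bound $k$, all arities and the length of each CQ. There are at most $N\cdot2^{\mathrm{poly}(\ell)}$ facts, pieces and instantiated rules over $[k]$. We can therefore list all types, guess the uniform countermodels and verify them in nondeterministic time $2^{N\cdot2^{\mathrm{poly}(\ell)}}$. After applying Lemmas 3 and 14, $N$ is exponential and $\ell$ is polynomial in the original input. This gives the upper bound in Theorem 5.

For Theorem 6, we check the two conditions of Theorem 13. Condition 1 is a finiteness test, as in [Barceló et al., 2018].

The program $\Gamma$ is MSO-definable. By frontier-guardedness, its countermodels can be restricted to tuples that lie within a single fact, and such relations can be represented by sets of facts. Using the given formula for $\Pi$, we thus obtain an MSO sentence that defines the minimal witnesses among the instances of treewidth less than $k$.

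Encode such instances as labeled binary trees in the standard way, recording each fact at exactly one node. The encodings of the models of an MSO sentence form an effectively regular tree language [Courcelle, 1990]. Writing one letter for each recorded fact turns it into a context-free language over a one-letter alphabet. We can decide whether this language is finite and, if so, compute its longest word. This decides Condition 1 and allows us to list the minimal witnesses. Condition 2 is then decided by Theorem 5.

Corollary 7 follows because these programs are effectively MSO-definable. We quantify over the unary and nullary IDB relations and define the least values of $D_1,\dots,D_r$ in turn, using that MSO expresses transitive closure. All remaining rules use the $D_i$ only in their bodies, so the least values suffice.

## 6 Homogeneous Structures and Lower Bounds

We first prove Theorem 8, for which $\Gamma$ is empty and all arities are positive. We may assume that $\mathfrak A$ has a unary relation that holds for all elements, since adding one does not affect FO-definability. Let $k\ge3$ exceed all arities and the number of variables of $\psi$. An *$m$-orbit* is the quantifier-free type of an $m$-tuple in $\mathfrak B$, where repeated entries are allowed.

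The query $I\not\to\mathfrak A$ is defined by a program $\Pi_{\mathfrak A}$ of diameter at most $k$. The program guesses a truth value for every atom over $\mathrm{dom}(I)$ in the signature of $\mathfrak B$, including equality atoms. It derives $\mathsf{goal}$ if an atom has both values, if the guessed equality is not a congruence, or if $\psi$ or the definition of an input fact is violated. Its countermodels on $\mathrm{dom}(I)$ describe exactly the quantifier-free types of homomorphisms from $I$ to $\mathfrak A$.

For $n\ge2$, let $\mathcal P^n$ be the $k$-type system whose $m$-types are the $n$-tuples of $m$-orbits, with componentwise restriction. The instance $F(t)$ consists of the facts that hold in all but at most one component of $t$. This adapts the one-tolerant powers of Larose et al. [2007].

**Proposition 16.** *$\Pi_{\mathfrak A}$ is FO-rewritable iff it has a uniform countermodel on $\mathcal P^n$ for some $n\ge2$.*

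This is a condition on a finite structure. Barsukov et al. [2025] decide a condition of the same form by testing absorption in a retract, and their argument applies here.

**Lemma 17.** *The condition in Proposition 16 can be tested in 2NExpTime.*

This completes the proof of Theorem 8.

We turn to lower bounds. The one in Theorem 5 holds already for containment of a monadic program in a UCQ [Bourhis and Lutz, 2016]. It remains to prove the second statement of Theorem 9.

By Trakhtenbrot's theorem, it is undecidable whether an FO sentence $\vartheta$ over one binary relation $E$ has a finite model. Consider three MSO properties:

- $\mathsf{clash}$: there is a fact $D(a,a)$, or some pair satisfies both $E$ and $\overline E$;
- $\mathsf{mod}_\vartheta$: there is a nonempty set $X$ with $(X,E)\models\vartheta$ such that all pairs of distinct elements of $X$ satisfy $D$, and all pairs over $X$ satisfy $E$ or $\overline E$;
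- $\mathsf{reach}$: there is an $r$-path from an $A$-element to a $B$-element.

Let $Q_\vartheta=\mathsf{clash}\vee(\mathsf{mod}_\vartheta\wedge\mathsf{reach})$. A homomorphism into a clash-free instance maps such a structure $(X,E)$ isomorphically. Hence $Q_\vartheta$ is preserved under homomorphisms.

If $\vartheta$ has no finite model, then $Q_\vartheta$ is equivalent to the UCQ $\mathsf{clash}$. Otherwise, fix a clash-free instance $I_0\models\mathsf{mod}_\vartheta$ over $\{E,\overline E,D\}$. For every $G$ over $\{r,A,B\}$, the disjoint union $I_0\uplus G$ satisfies $Q_\vartheta$ iff $G\models\mathsf{reach}$. An FO-rewriting of $Q_\vartheta$ would thus yield an FO definition of reachability, which does not exist.

## 7 Conclusion

The approach to FO-rewritability through tree-like witnesses extends to disjunctive Datalog once it is combined with a single containment test. We have not determined the complexity of the problem in Corollary 7, and we have no matching lower bound for Theorem 8. It would also be interesting to know whether the diameter of a Datalog-rewriting, when one exists, can be bounded in terms of the diameter of the given program.

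## References

- F. Abramson and L. Harrington. Models without indiscernibles. *J. Symb. Logic* 43, 1978.
- M. Ajtai and Y. Gurevich. Datalog vs first-order logic. *JCSS* 49, 1994.
- P. Barceló, G. Berger, C. Lutz and A. Pieris. First-order rewritability of frontier-guarded ontology-mediated queries. *IJCAI*, 2018.
- A. Barsukov, M. Pinsker and J. Rydval. Containment and FO-rewritability for guarded monotone strict NP. arXiv:2310.01254. Extends a paper at *ICALP*, 2025.
- L. Barto and J. Bulín. Deciding absorption in relational structures. *Algebra Universalis* 78, 2017.
- M. Bienvenu, B. ten Cate, C. Lutz and F. Wolter. Ontology-based data access: a study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS* 39, 2014.
- M. Bienvenu, P. Hansen, C. Lutz and F. Wolter. First order-rewritability and containment of conjunctive queries in Horn description logics. *IJCAI*, 2016. arXiv:2011.09836.
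- M. Bodirsky, M. Pinsker and T. Tsankov. Decidability of definability. *J. Symb. Logic* 78, 2013.
- P. Bourhis and C. Lutz. Containment in monadic disjunctive Datalog, MMSNP, and expressive description logics. *KR*, 2016.
- S. Chaudhuri and M. Vardi. On the equivalence of recursive and nonrecursive Datalog programs. *JCSS* 54, 1997.
- G. Cherlin, S. Shelah and N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22, 1999.
- S. Cosmadakis, H. Gaifman, P. Kanellakis and M. Vardi. Decidable optimization problems for database logic programs. *STOC*, 1988.
- B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.* 85, 1990.
- V. Dalmau, P. Kolaitis and M. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. *CP*, 2002.
- L. Dorochko and M. Wrona. Constraint satisfaction problems over finitely bounded homogeneous structures: a dichotomy between FO and L-hard. arXiv:2601.22691, 2026.
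- T. Feder and M. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction. *SIAM J. Comput.* 28, 1998.
- C. Feier, A. Kuusisto and C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. *LMCS* 15, 2019.
- J. Folkman. Graphs with monochromatic complete subgraphs in every edge coloring. *SIAM J. Appl. Math.* 18, 1970.
- H. Gaifman, H. Mairson, Y. Sagiv and M. Vardi. Undecidable optimization problems for database logic programs. *J. ACM* 40, 1993.
- A. Hales and R. Jewett. Regularity and positional games. *Trans. AMS* 106, 1963.
- J. Hubička and M. Konečný. Twenty years of Nešetřil's classification programme of Ramsey classes. arXiv:2501.17293, 2025.
- J. Hubička and J. Nešetřil. All those Ramsey classes. *Adv. Math.* 356, 2019.
- B. Larose, C. Loten and C. Tardif. A characterisation of first-order constraint satisfaction problems. *LMCS* 3, 2007.
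- B. Motik, U. Sattler and R. Studer. Query answering for OWL-DL with rules. *J. Web Semantics* 3, 2005.
- J. Nešetřil and V. Rödl. Partitions of finite relational and set systems. *J. Combin. Theory A* 22, 1977.
- B. Rossman. Homomorphism preservation theorems. *J. ACM* 55, 2008.

# Appendix

## A Proofs for Section 2

**Proof of Lemma 2.** We use the following result of Rossman [2008]. For every $n$ there is an $m$ such that, whenever finite structures $A,B$ satisfy the same primitive positive sentences of quantifier rank at most $m$, they are homomorphically equivalent to finite structures $A',B'$, respectively, that satisfy the same FO sentences of rank at most $n$.

Let $\vartheta$ be an FO-rewriting of $\Pi$, written so that it ignores isolated elements, and let $n$ be its rank. We may take $m$ to be at least the maximum arity. For each consistent $I\models\Pi$, let $q_I$ be a CQ equivalent to the conjunction of all primitive positive sentences of rank at most $m$ that hold in $I$. Up to equivalence there are finitely many $q_I$, and their union contains $\Pi$.

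Suppose that $J\models q_I$. Then $I$ and the product $I\times J$ satisfy the same primitive positive sentences of rank at most $m$. They are therefore homomorphically equivalent to two structures that agree on $\vartheta$. Both map to $I$, so both are consistent and they agree on $\Pi$. Hence $I\times J\models\Pi$, and thus $J\models\Pi$. ∎

**Proof of Lemma 3.** Represent an equality pattern by a tuple $\mathbf c$ of elements, and let $C$ be the set of its entries. For each relation symbol and each way of filling some of its positions with elements of $C$, introduce a symbol for the unfilled positions. Every instance $I$ can then be read as an instance $I_{\mathbf c}$ over the new schema whose elements lie outside $C$. This correspondence is bijective.

To obtain $\Pi_{\mathbf c}$, substitute elements of $C$ for any subset of the variables of each rule, in all possible ways, and read the atoms over the new schema. Take $\mathsf{goal}(\mathbf c)$ as the nullary goal and drop the other goal rules. Translate $\Gamma$ in the same way, keeping its goal. The size bounds and preservation of frontier-guardedness are immediate.

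Applications of the old and new rules correspond, so $I\models\Pi(\mathbf c)$ iff $I_{\mathbf c}\models\Pi_{\mathbf c}$. This gives Point 1.

An FO or MSO formula about $(I,\mathbf c)$ becomes a sentence about $I_{\mathbf c}$ by treating the elements of $C$ through case distinctions, and by requiring that they all occur in $I$. This gives Point 4 and the "only if" direction of Point 2.

For Point 3, delete the inconsistent CQs from the given rewritings. Each remaining CQ, read as a $\sigma$-instance, satisfies $\Pi(\mathbf c)$. Turn it into a CQ with answer tuple $\mathbf c$. The union of these CQs is sound by preservation under homomorphisms, and complete by construction. Together with Lemma 2, the same construction gives the "if" direction of Point 2. ∎

## B Proofs for Section 4

We prove Proposition 11 from two classical theorems.

**Theorem** [Nešetřil and Rödl, 1977; Abramson and Harrington, 1978]. *For all finite linearly ordered relational structures $\Delta,B$ and every $c$, there is a finite ordered structure $C$ with the following property. For every $c$-coloring of the induced copies of $\Delta$ in $C$, there is an induced copy of $B$ in which all copies of $\Delta$ have the same color.*

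A *line* in $\Lambda^N$ is a word over $\Lambda\cup\{*\}$ of length $N$ that contains $*$. Its *points* are obtained by replacing every $*$ with one and the same letter.

**Theorem** [Hales and Jewett, 1963]. *For every finite nonempty alphabet $\Lambda$ and every $c$, there is an $N$ such that every $c$-coloring of $\Lambda^N$ is constant on the points of some line.*

Fix $\Pi$ and $\mathcal P$, and let $c$ be the number of sets of IDB facts over $[k]$. All complexes are $\mathcal P$-complexes.

A *local countermodel* for $K$ is a set $M$ of IDB facts such that $M|S$ is a countermodel for $I_K|S$ for every face $S$. Call $K$ *entailing* if it has no local countermodel. Every countermodel for $I_K$ is a local one, so an entailing $K$ satisfies $I_K\models\Pi$.

A *morphism* between complexes is a map on vertices that sends each face bijectively, and preserving its order, onto a face of the same type. It induces a homomorphism between the instances. A vertex set $X$ is *tame* in $K$ if the induced subcomplex $K[X]$ has a morphism to a tree-like complex. Every face is tame.

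**Lemma 18.** *If $\Pi$ has no uniform countermodel on $\mathcal P$, then there is an entailing complex.*

*Proof.* Take an $m$-ary symbol $R_t$ for each $m$-type $t$ with $m\ge1$. Let $\Delta_t$ be the ordered structure on $[m]$ in which $R_{t|Y}$ holds on the increasing enumeration of $Y$, for each nonempty $Y\subseteq[m]$, and nothing else holds. Let $B$ be an ordered disjoint union of all $\Delta_t$.

Apply the first theorem once for each $t$, each time to the previous result. We obtain a structure $C$ such that, for every $c$-coloring of the induced copies of the $\Delta_t$, there is an induced copy of $B$ in which the color depends only on $t$.

Let the faces of $K$ be $\emptyset$ and the subsets of $C$ that induce some $\Delta_t$, with the order of $C$ and the type $t$. This defines a complex, since the restriction of $\Delta_t$ to $Y$ is isomorphic to $\Delta_{t|Y}$.

Suppose that $M$ is a local countermodel for $K$. Color each nonempty face $S$ with $M|S$, renumbered to $[|S|]$. In a copy of $B$ as above, let $M(t)$ be the color of the copies of $\Delta_t$. Assign $M|\emptyset$ to the 0-type. Each copy of $\Delta_t$ contains a copy of $\Delta_{t|Y}$ on the positions $Y$, so $M(t|Y)=M(t)|Y$. This is a uniform countermodel, a contradiction. ∎

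**Lemma 19.** *Let $K$ be entailing, with all sets of at most $n$ vertices tame. Then there is an entailing complex in which all sets of at most $n+1$ vertices are tame.*

*Proof.* Let $S_1,\dots,S_r$ be the nonempty faces of $K$. We construct complexes $P_0,\dots,P_r$, each with a morphism $\pi$ to $K$. Every face receives the order and type of its image under $\pi$, and is said to lie *over* that image. The complex $P_0$ is the disjoint union of copies of all faces of $K$, each with its subfaces.

*Construction of $P_i$.* Let $Q$ be the subcomplex of $P_{i-1}$ induced by $\pi^{-1}(S_i)$. Let $\Lambda$ be the set of faces over $S_i$. It is nonempty because $P_{i-1}$ contains a copy of $P_0$. Choose $N$ by the Hales–Jewett theorem for $\Lambda$ and $c$.

The vertices of $Q^N$ are the $N$-tuples of vertices of $Q$ that have a common image under $\pi$. This image defines $\pi$ on $Q^N$. A set of such tuples is a face if $\pi$ is injective on it and each of its $N$ coordinate projections is a face of $Q$. The faces over $S_i$ thus correspond to the words in $\Lambda^N$.

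For a line $L$, define $e_L:Q\to Q^N$ by
$$e_L(v)_j=\begin{cases}v&\text{if }L_j=*,\\ \text{the vertex of }L_j\text{ with image }\pi(v)&\text{otherwise.}\end{cases}$$
This map sends faces to faces, and sends the faces in $\Lambda$ to the points of $L$. Projecting to a coordinate with $L_j=*$ shows that it is an isomorphism onto an induced subcomplex.

To obtain $P_i$, attach to $Q^N$ one fresh copy $P_L$ of $P_{i-1}$ for each line $L$, identifying its part $Q$ with $e_L(Q)$. Add no further faces. Call the vertices of $P_L$ outside $Q^N$ *private*. A face that contains a private vertex of $P_L$ is a face of $P_L$, and a face without private vertices is a face of $Q^N$. In particular, each $P_L$ is an induced subcomplex of $P_i$.

*$P_r$ is entailing.* Suppose that $M$ is a local countermodel for $P_r$, and color each face $T$ with $\pi(M|T)$. The faces over any one face of $K$ receive at most $c$ colors. A monochromatic line yields a copy of $P_{r-1}$ in which all faces over $S_r$ have the same color. Within it, we find a copy of $P_{r-2}$ in which the same also holds for $S_{r-1}$, and so on.

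We end with a copy of $P_0$ in which all faces over any $S$ have a common color $M_S$. A face over $S$ contains a face over each $S'\subseteq S$, so $M_{S'}=M_S|S'$. Hence the union of the $M_S$ restricts to $M_S$ on each face $S$. It is a local countermodel for $K$, a contradiction.

*Small sets are tame.* We show by induction on $i$ that every set $X$ of at most $n+1$ vertices is tame in $P_i$. The complex $P_0$ is tree-like. Let $i>0$.

If $X$ lies in $Q^N$, then $\pi$ maps it into the face $S_i$, so it is tame. If $X$ lies in some $P_L$, the induction hypothesis applies.

Otherwise, choose $L$ such that $X$ contains a private vertex of $P_L$. Let $X_1$ be the part of $X$ in $P_L$, and let $X_2$ be $X$ without the private vertices of $P_L$. Both are proper subsets of $X$, and every face within $X$ lies in one of them. Moreover, $X_1\cap X_2$ lies in $Q^N$, so $G=\pi(X_1\cap X_2)\subseteq S_i$ is a face of $K$.

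Since $|\pi(X_j)|\le n$, there are morphisms $h_j:K[\pi(X_j)]\to U_j$ with $U_j$ tree-like, for $j=1,2$. Each $h_j$ maps $G$ isomorphically onto a face. Glue disjoint copies of $U_1$ and $U_2$ by identifying $h_1(g)$ with $h_2(g)$ for $g\in G$. The result $U$ is tree-like: join the two decompositions at bags that contain these faces. The maps $h_1\pi$ on $X_1$ and $h_2\pi$ on $X_2$ now agree on $X_1\cap X_2$. Together they form a morphism $P_i[X]\to U$. ∎

**Proof of Proposition 11.** The empty set is tame in every complex. By Lemma 18 and $n$ applications of Lemma 19, there is an entailing $K$ in which all sets of at most $n$ vertices are tame. Thus $I_K\models\Pi$. A CQ with at most $n$ variables that holds in $I_K$ holds in $I_K|X=I_{K[X]}$ for a tame set $X$. It therefore holds in $I_U$ for a tree-like $U$. ∎

## C Proofs for Section 5

**Proof of Lemma 14.** Consider a containment $\Pi_1\subseteq\Pi_2$, and assume that $\Pi_1$, $\Pi_2$ and $\Gamma$ share no IDB relation except $\mathsf{goal}$. The program $\Pi_2\cup\Gamma$ holds iff $\Pi_2$ or $\Gamma$ does. After replacing $\Pi_2$ with it, we may take $\Gamma$ to be empty.

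For each non-goal IDB relation $P$ of $\Pi_2$, add $P$ and a new symbol $\overline P$ to the schema. For each rule of $\Pi_2$, let $\varphi$ contain the CQ that consists of its body and of $\overline P(\mathbf x)$ for every non-goal head atom $P(\mathbf x)$.

In an instance $J$ over the extended schema, call a $\sigma$-fact *decided* if, for every $P$ and every tuple $\mathbf b$ over its elements, $J$ contains $P(\mathbf b)$ or $\overline P(\mathbf b)$. Let $\Pi_1'$ evaluate $\Pi_1$ on the decided facts. For this, it derives an auxiliary relation $P^?$ from both $P$ and $\overline P$. It replaces each $R\in\sigma$ in $\Pi_1$ with a relation $R'$ defined by
$$R'(\mathbf x)\leftarrow R(\mathbf x)\wedge\bigwedge_{P}\ \bigwedge_{\mathbf y\text{ over }\mathbf x}P^?(\mathbf y).$$
The size bounds are immediate.

Suppose that $I\models\Pi_1$ and that $M$ is a countermodel of $\Pi_2$ for $I$ over $\mathrm{dom}(I)$. Add to $I\cup M$ all facts $\overline P(\mathbf b)$ over $\mathrm{dom}(I)$ with $P(\mathbf b)\notin M$. The result satisfies $\Pi_1'$ but not $\varphi$.

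Conversely, let $J\models\Pi_1'$ and $J\not\models\varphi$. Let $I$ be the set of decided facts, so that $I\models\Pi_1$. Let $M$ consist of the facts $P(\mathbf b)\in J$ whose elements lie within a single fact of $I$.

Consider a match in $I\cup M$ of the body of a rule of $\Pi_2$. The rule is not a goal rule, since $J\not\models\varphi$. By frontier-guardedness, each instantiated head atom $P(\mathbf b)$ lies within a fact of $I$. Thus it is in $M$, or $\overline P(\mathbf b)\in J$. If no head atom were in $M$, then $J$ would satisfy $\varphi$. Hence $M$ is a countermodel, and $I\not\models\Pi_2$. ∎

**Proof of Proposition 15.** Suppose that the uniform countermodels exist, and let $I\not\models\varphi$. Order $\mathrm{dom}(I)$. Assign to each subset $S$ of size at most $k$ the facts $I|S$ and all pieces $(q,p,f)$ over $S$ such that $f$ extends to a homomorphism $p\to I$. These are $\varphi$-types and they commute with restriction. In particular, they belong to a single $\mathcal P(t_0)$. Lemma 10 gives $I\not\models\Pi$.

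For the converse, by Proposition 11 it suffices to show that $I_U\not\models\varphi$ for every tree-like $\mathcal P(t_0)$-complex $U$. Suppose that $h:q\to I_U$ with $q$ in $\varphi$. Root a tree decomposition whose bags $S_u$ are faces, and assign each atom of $q$ to a node whose bag contains its image. Let $p_u$ be the set of atoms assigned to the subtree at $u$. Let $f_u$ be the restriction of $h$ to those variables of $p_u$ that are mapped into $S_u$.

We show $(q,p_u,f_u)\in t_{S_u}$ by induction from the leaves. The atoms assigned to $u$ itself give a piece of $t_{S_u}$ by (T1).

Let $v$ be a child of $u$. A variable of $p_v$ that is mapped into $S_u$ is also mapped into $S_v$, since the bags containing its image are connected. Restrict $f_v$ to these variables. By the induction hypothesis and (T2), the resulting piece belongs to $t_{S_v}$. It uses only $S_u\cap S_v$, so it belongs to $t_{S_u}$.

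By connectedness again, every variable shared by two of the pieces obtained is mapped into $S_u$. Repeated use of (T3) therefore yields $(q,p_u,f_u)\in t_{S_u}$.

At the root, $p_u=q$. By (T2), its type contains $(q,q,\emptyset)$, contrary to (T4). ∎

## D Proofs for Section 6

**Proof of Proposition 16.** Suppose that $\Pi_{\mathfrak A}$ is FO-rewritable. By Lemma 2, it has a UCQ-rewriting $\varphi$. Choose $n\ge2$ larger than the number of atoms in each CQ of $\varphi$.

Let $U$ be a tree-like $\mathcal P^n$-complex. For each $i\le n$, there is a map $h_i$ from its vertices to $\mathfrak B$ that realizes the $i$-th component of the type of every face. We construct it bag by bag from the root. This is possible because, by homogeneity, every tuple that realizes a restriction of an orbit extends to one that realizes the orbit.

Each fact of $I_U$ is violated by at most one $h_i$. Any set of fewer than $n$ facts of $I_U$ thus maps to $\mathfrak A$, and so does not satisfy $\varphi$. Hence $I_U\not\models\varphi$. Since $\Pi_{\mathfrak A}\subseteq\varphi$, Proposition 11 implies that there is a uniform countermodel on $\mathcal P^n$.

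Conversely, suppose that there is such a countermodel. Let $I$ be inclusion-minimal with $I\not\to\mathfrak A$, and assume that it contains $n$ distinct facts $\alpha_1,\dots,\alpha_n$. Choose maps $h_i$ on $\mathrm{dom}(I)$ that are homomorphisms from $I\setminus\{\alpha_i\}$ to $\mathfrak A$.

Order $\mathrm{dom}(I)$. For each subset $S$ of size at most $k$, let $t_S$ list the orbits of the images of its increasing enumeration under $h_1,\dots,h_n$. Then $I|S\subseteq F(t_S)$, and Lemma 10 gives $I\to\mathfrak A$, a contradiction. All inclusion-minimal instances that satisfy $\Pi_{\mathfrak A}$ therefore have fewer than $n$ facts, and they form a UCQ-rewriting. ∎

**Proof of Lemma 17.** Let $\mathfrak D$ be the structure whose elements are the $k$-orbits, with the following relations:

- for $Y,Z\subseteq[k]$ of equal size, $E_{Y,Z}=\{(o,o')\mid o|Y=o'|Z\}$;
- for each $\sigma$-fact $\alpha$ over $[k]$, the set $U_\alpha$ of orbits that satisfy $\alpha$.

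It can be constructed in double exponential time by listing the quantifier-free types of $k$-tuples that satisfy $\psi$.

A *polymorphism* is a homomorphism $f:\mathfrak D^n\to\mathfrak D$. It is *tolerant for* $U$ if its value lies in $U$ whenever all but at most one of its arguments do. It is *tolerant* if $n\ge2$ and it is tolerant for all $U_\alpha$.

Because $\mathfrak A$ has a full unary relation, every element of $[m]$ occurs in $F(t)$ for each $m$-type $t$ of $\mathcal P^n$. A uniform countermodel on $\mathcal P^n$ thus amounts to assigning to each $t$ an $m$-orbit that satisfies $F(t)$, compatibly with restriction. On $k$-types, this is a tolerant polymorphism.

Conversely, let $f$ be a tolerant polymorphism. Given $n$ many $m$-orbits, extend them arbitrarily to $k$-orbits, apply $f$, and restrict the result to $[m]$. Since $f$ preserves all $E_{Y,Z}$, this is well defined and commutes with restriction. By tolerance, it is a uniform countermodel. It remains to decide whether $\mathfrak D$ has a tolerant polymorphism.

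A nonempty unary relation $U$ of a finite structure is *absorbing* if some idempotent polymorphism is tolerant for $U$. Given the structure and $U$, this can be tested in NP [Barto and Bulín, 2017]. We claim that $\mathfrak D$ has a tolerant polymorphism iff it has a retraction $\rho$ onto a substructure $\mathfrak D'$ in which every nonempty $U_\alpha$ is absorbing.

Given a tolerant $f$, let $\mathfrak D'$ be a core retract. The map $g(x)=\rho f(x,\dots,x)$ is an automorphism of $\mathfrak D'$. Then $g^{-1}\rho f$ is idempotent and tolerant on $\mathfrak D'$.

Conversely, let $f$ and $f'$ be polymorphisms of $\mathfrak D'$ that are tolerant for $U_\alpha$ and $U_\beta$, respectively. Then $f(f'(\mathbf x_1),\dots,f'(\mathbf x_n))$, with disjoint tuples of variables, is tolerant for both. Combine the witnesses for all nonempty $U_\alpha$ in this way, and add a dummy argument if the result is unary. Tolerance for an empty $U_\alpha$ then holds vacuously. Applying $\rho$ to each argument gives a tolerant polymorphism of $\mathfrak D$.

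We can thus guess $\rho$ and run the absorption tests in nondeterministic time polynomial in the size of $\mathfrak D$. ∎
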